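# STAR-SHAPEDNESS IS NECESSARY AND SUFFICIENT FOR PLANAR VARIATIONAL-HEMIVARIATIONAL INEQUALITIES WITH SMOOTH POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational-hemivariational inequalities for elliptic systems on a planar domain under the constraint $u(x)\in K$. Here $K\subset\mathbb R^m$ is a smooth compact connected set whose interior contains the Dirichlet value $0$. If $K$ is star-shaped with respect to $0$, we prove that a Hölder continuous solution exists for every Leray–Lions system of quadratic type whose data have some integrability above the energy level. The operator need not have a potential, and no smallness condition is imposed. If $K$ is not star-shaped with respect to $0$, we construct, on any smooth bounded simply connected domain, a linear uniformly elliptic system with a smooth load for which no solution of finite energy exists. On such domains, the Dirichlet problem is therefore solvable for all admissible data if and only if the admissible set is star-shaped.

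**Keywords.** Clarke tangent cone; Elliptic system; Hemivariational inequality; Nonexistence; Pointwise constraint; Star-shaped set.

## 1. INTRODUCTION

Variational inequalities describe equilibria under unilateral constraints, and their existence theory rests on convexity. By the theorem of Lions and Stampacchia [1], a bounded coercive linear operator, symmetric or not, gives a solvable inequality on every nonempty closed convex subset of a Hilbert space. Hemivariational inequalities, due to Panagiotopoulos [2], admit nonconvex superpotentials through Clarke's generalized gradient. Variational-hemivariational inequalities contain terms of both kinds; see [3, 4].

Much less is known when the admissible set is itself nonconvex. Naniewicz [5] found that an exact penalization is available if this set is star-shaped with respect to a ball. His idea was developed for noncoercive problems by Goeleven [6] and for evolution problems in [7]. It was extended to variational-hemivariational inequalities by Migórski and Fengzhen [8] and by Chadli and Yao [9], who use the theory of equilibrium problems.

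These works leave two basic questions open. The first is whether the theory can reach pointwise constraints $u(x)\in K$, the usual form of a state constraint. For $H^1$ fields in the plane and bounded $K$, the admissible set contains no ball, so the theorems above do not apply. The second is whether star-shapedness is needed at all. There is reason to doubt it. Problems with a potential are solved by minimization for any closed $K$. In finite dimensions, any smooth compact set with nonzero Euler characteristic will do; see [10] for more general results.

In this paper, we answer both questions for planar systems with quadratic energy, when $K$ is smooth, compact and connected and has the Dirichlet value $0$ in its interior. Theorem 3.1 gives existence whenever $K$ is star-shaped with respect to $0$, under a mild extra integrability of the data. It allows mixed boundary conditions and covers planar elasticity. Theorem 3.2 is the converse for the Dirichlet problem on smooth simply connected domains: *every* other such $K$ admits a linear system with no solution. The resulting criterion, Theorem 3.3, is metric rather than topological. For example, it fails for a disc that has been bent beyond an explicit threshold.

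Pointwise constraints for systems were studied by Hildebrandt and Widman [11] in the convex case. Duzaar [12] and Fuchs [13] treated nonconvex constraints for problems with a potential, where star-shapedness serves to prove regularity. A related geometric condition is used for reflected backward stochastic equations in [14]. We know of no earlier result showing that star-shapedness is necessary for existence.

Our existence proof is a penalization. It borrows from Frehse [15] and Beck and Frehse [16] the use of a one-sided condition to exclude concentration in the critical dimension. Their equations have natural growth, which the penalty term lacks, and we replace it by a test function adapted to $\partial K$.

The main novelty is the converse. If part of $\partial K$ is hidden from the origin, the reaction of the constraint can supply energy. We use this to build a periodic motion of an unforced dissipative string in $K$, by a corrugation in the spirit of Nash [17]. As in De Giorgi's example [18], the coefficients are then fitted to the solution. An elliptic regularization in the sense of Lions [19] turns time into a space variable. We prove that every solution would have to follow the periodic motion forever, which costs infinite energy. The regularity theory of Rivière [20] and of Sharp and Topping [21] allows us to treat all weak solutions.

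## 2. PRELIMINARIES

We write $B_r(x)$ for an open disc in $\mathbb R^2$. The columns of $\xi\in\mathbb R^{m\times2}$ are $\xi_1,\xi_2$, the Euclidean product of matrices is $\xi:\xi'$, and $(a\otimes b)c=(b\cdot c)a$.

Let $j$ be a function on a Hilbert space that is Lipschitz on bounded sets. We denote by $j^0$ and $\partial j$ its Clarke directional derivative and generalized gradient. The map $\partial j$ has nonempty closed convex values, is bounded on bounded sets, and has a sequentially strongly-weakly closed graph. The support function of $\partial j(h)$ is $j^0(h;\cdot)$; see [22].

Let $\mathcal C$ be a closed subset of a Banach space and let $u\in\mathcal C$. The *Clarke tangent cone* $T_{\mathcal C}(u)$ consists of all $w$ with the following property: whenever $\mathcal C\ni u_n\to u$ and $t_n\downarrow0$, there are $w_n\to w$ with $u_n+t_nw_n\in\mathcal C$. It is contained in the *Bouligand cone* $T^B_{\mathcal C}(u)$, the set of limits of $(v_n-u)/t_n$ with $v_n\in\mathcal C$ and $t_n\downarrow0$.

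**Definition 2.1.** A set is *star-shaped with respect to* its point $y_0$ if it contains the segment from $y_0$ to each of its points.

Throughout the paper, we assume the following.

**[H$_K$]** $K$ is the closure of a bounded connected open subset of $\mathbb R^m$ that contains $0$ and has $C^\infty$ boundary. The outer unit normal is $\nu$.

By Nagumo's invariance criterion, applied to the flow $\dot y=-y$, the set $K$ is star-shaped with respect to $0$ if and only if
$$y\cdot\nu(y)\ge0\quad\text{for all }y\in\partial K.\tag{2.1}$$

**Lemma 2.1.** *There is $\rho\in C^\infty(\mathbb R^m)$ with bounded first and second derivatives such that $K=\{\rho\le0\}$ and $\rho$ is the signed distance near $\partial K$. If (2.1) holds, we can arrange that $y\cdot\nabla\rho(y)\ge0$ on $\{\rho\ge0\}$ and that $|\nabla\rho|$ has a positive lower bound on this set.*

*Proof.* The signed distance $d$, taken positive outside $K$, is smooth on $\{|d|<3r\}$ for some $r>0$. Let $d_\varepsilon$ be its mollification at scale $\varepsilon<r$. Let $\psi$ be a smooth function equal to $0$ on $\{|d|\le r\}$ and to $1$ on $\{|d|\ge2r\}$. For small $\varepsilon$, the function $\rho=d+\psi(d_\varepsilon-d)$ has the first properties.

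Assume (2.1). For almost every $y\notin K$, with nearest point $y'\in\partial K$,
$$y\cdot\nabla d(y)=d(y)+y'\cdot\nu(y')\ge d(y).$$
Hence $y\cdot\nabla d_\varepsilon\ge d-2\varepsilon$ on $\{d\ge2r\}$. Also $d_\varepsilon\to d$ in $C^1$ on $\{|d|\le2r\}$. So $y\cdot\nabla\rho\ge d/2$ outside $K$ for small $\varepsilon$, and both remaining claims follow. $\square$

**Lemma 2.2.** *Let $D\subset\mathbb R^2$ be open, let $V$ be a closed subspace of $H^1(D;\mathbb R^m)$ containing $H^1_0(D;\mathbb R^m)$, and let $\mathcal C=\{v\in V:v\in K\text{ a.e.}\}$. Suppose $X\in C_c^\infty(D\times\mathbb R^m;\mathbb R^m)$ satisfies $X(x,y)\cdot\nu(y)\le0$ for $y\in\partial K$. Then $X(\cdot,u)\in T_{\mathcal C}(u)$ for every $u\in\mathcal C$.*

*Proof.* The flow $\Phi_t(x,\cdot)$ of $X(x,\cdot)$ preserves $K$ for $t\ge0$, and $(\Phi_t(x,y)-y)/t\to X(x,y)$ in $C^1$. In the definition of $T_{\mathcal C}(u)$, take $w_n=(\Phi_{t_n}(\cdot,u_n)-u_n)/t_n$. $\square$

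We need three known results on regularity. The first is Gehring's lemma.

**Lemma 2.3** ([23, Chapter V]). *Given $C_0>0$ and $q>2$, there are $p\in(2,q]$ and $C>0$ with the following property. Suppose nonnegative functions $g\in L^2(B_{2R})$ and $h\in L^q(B_{2R})$ satisfy*
$$\int_{B_r(x)}g^2\le \frac{C_0}{r^2}\Big(\int_{B_{2r}(x)}g\Big)^2+C_0\int_{B_{2r}(x)}h^2\tag{2.2}$$
*whenever $B_{2r}(x)\subset B_{2R}$. Then*
$$\int_{B_R}g^p\le CR^{2-p}\Big(\int_{B_{2R}}g^2\Big)^{p/2}+C\int_{B_{2R}}h^p.$$

**Lemma 2.4** ([21, Theorem 1.1]; see also [20]). *Let $\Theta_1,\Theta_2\in L^2(B_1)$ be antisymmetric matrix fields, and let $h\in L^s(B_1;\mathbb R^m)$ with $1<s<2$. Every weak solution $v\in H^1(B_1;\mathbb R^m)$ of $-\Delta v=\Theta_1\partial_1v+\Theta_2\partial_2v+h$ belongs to $W^{2,s}_{\rm loc}(B_1)$.*

The third is a form of the estimate of Sacks and Uhlenbeck [24].

**Lemma 2.5.** *Given $C_0>0$, there are $\varepsilon_0,C>0$ with the following property. Suppose $v\in H^2(B_{2r};\mathbb R^m)$ satisfies*
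$$|\Delta v|\le C_0(1+r^{-1}|\nabla v|+|\nabla v|^2),\qquad e:=\|\nabla v\|_{L^2(B_{2r})}\le\varepsilon_0.$$
*Then $\operatorname{osc}_{B_r}v\le C(r^2+e)$.*

*Proof.* Rescale to $B_2$ and subtract the mean. Let $\eta\in C_c^\infty(B_2)$ equal $1$ on $B_1$. The Calderón–Zygmund and Sobolev inequalities give
$$\|\eta v\|_{W^{2,4/3}}\le C(r^2+e)+Ce\|\eta\nabla v\|_{L^4}\le C(r^2+e)+Ce\|\eta v\|_{W^{2,4/3}}.$$
Absorb the last term and use the embedding of $W^{2,4/3}$ in $C^0$. $\square$

## 3. PROBLEM STATEMENT AND MAIN RESULTS

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. Let $\Gamma_1\subset\Gamma$ be a nonempty finite union of closed arcs of positive length. We set
$$V=\{v\in H^1(\Omega;\mathbb R^m):v=0\text{ on }\Gamma_1\},\qquad \mathcal C=\{v\in V:v(x)\in K\text{ a.e.}\},$$
with norm $\|v\|=\|\nabla v\|_{L^2}$. Let $H=L^2(\Omega;\mathbb R^m)\times L^2(\Gamma;\mathbb R^m)$, and let $i:V\to H$ be the compact map $iv=(v,v|_\Gamma)$. Define
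$$\langle Au,v\rangle=\int_\Omega a(x,u,\nabla u):\nabla v\,dx.$$
We consider the following problem:
$$\begin{cases}\text{Find }u\in\mathcal C\text{ such that, for all }v\in u+T_{\mathcal C}(u),\\ \langle Au,v-u\rangle+j^0(iu;iv-iu)+\varphi(iv)-\varphi(iu)\ge\langle f,v-u\rangle.\end{cases}\tag{3.1}$$
As in [9, Section 4], the tangent cone is taken in $V$. The hypotheses on the data involve an exponent $q>2$.

**[H$_a$]** $a:\Omega\times\mathbb R^m\times\mathbb R^{m\times2}\to\mathbb R^{m\times2}$ is a Carathéodory function. There are $\alpha,\alpha_1>0$ and $0\le k\in L^q(\Omega)$ such that

1. $|a(x,y,\xi)|\le\alpha_1(|y|+|\xi|)+k(x)$;
2. $(a(x,y,\xi)-a(x,y,\xi')):(\xi-\xi')\ge0$;
3. $a(x,y,\xi):\xi\ge\alpha|P\xi|^2-k(x)^2$.

Here either $P\xi=\xi$, or $m=2$ and $P\xi=\frac12(\xi+\xi^T)$.

**[H$_j$]** $j:H\to\mathbb R$ is Lipschitz on bounded sets.

**[H$_\varphi$]** $\varphi:H\to\mathbb R$ is convex and Lipschitz on bounded sets.

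**[H$_f$]** $f$ is a bounded linear functional on $W^{1,q'}(\Omega;\mathbb R^m)$, where $q'=q/(q-1)$.

For both choices of $P$ we have $\|v\|\le C\|P\nabla v\|_{L^2}$ on $V$; for the second choice this is Korn's inequality. Body forces in $L^2(\Omega)$ and boundary forces in $L^2(\Gamma)$ satisfy [H$_f$] with $q=4$.

**Theorem 3.1.** *Assume* [H$_K$], [H$_a$], [H$_j$], [H$_\varphi$] *and* [H$_f$], *and let $K$ be star-shaped with respect to $0$. Then (3.1) has a solution $u\in W^{1,p}(\Omega;\mathbb R^m)$ for some $p>2$. Moreover, there are $\zeta\in\partial j(iu)+\partial\varphi(iu)$ and $\kappa\ge0$ such that*
$$\langle Au+i^*\zeta-f,v-u\rangle\ge-\kappa\|v-u\|^2\quad\text{for all }v\in\mathcal C.\tag{3.2}$$
*In particular, the inequality in (3.1) holds for all $v\in u+T^B_{\mathcal C}(u)$.*

*Proof.* We may assume $q\le4$. Let $\rho$ be given by Lemma 2.1 and put $b=\rho^+\nabla\rho$, so that $b(y)\cdot y\ge0$. Multiplying $\nabla\rho/|\nabla\rho|^2$ by a cutoff, we obtain a smooth field $n$, bounded together with its derivative, such that
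$$n(0)=0,\qquad \nabla\rho\cdot n=1\ \text{ on }\{\rho\ge0\}.$$
The proof has five steps.

**Step 1. The penalized problem.** In $a(x,y,\xi)$, replace $y$ by its projection onto a ball containing $K$. Let $\Pi$ be the projection of $H$ onto a ball containing $i(\mathcal C)$, and put $\mathcal F(h)=\partial j(\Pi h)+\partial\varphi(\Pi h)$. These truncations change nothing on $\mathcal C$, and $\mathcal F$ has bounded range.

The operator $A$ is bounded and coercive. It is pseudomonotone by Minty's argument, because $a(x,u_n,\nabla z)\to a(x,u,\nabla z)$ in $L^2$ whenever $u_n\rightharpoonup u$ in $V$ and $z\in V$ is fixed. The terms $b(u)$ and $i^*\mathcal F(iu)$ are compact perturbations. By the surjectivity theorem for bounded coercive multivalued pseudomonotone operators [3, Chapter 2], for each $\lambda>0$ there are $u_\lambda\in V$ and $\zeta_\lambda\in\mathcal F(iu_\lambda)$ with
$$Au_\lambda+i^*\zeta_\lambda+\lambda^{-1}b(u_\lambda)=f.\tag{3.3}$$
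Testing with $u_\lambda$ gives $\|u_\lambda\|\le C$. Here and below, $C$ is independent of $\lambda$.

Since $q\le 4$, the map $i$ is bounded on $W^{1,q'}$. Hence
$$\langle f-i^*\zeta_\lambda,v\rangle=\int_\Omega(F:\nabla v+f_0\cdot v),$$
with $F$ and $f_0$ bounded in $L^q$. Until Step 5 we write $u=u_\lambda$. Put $\sigma=a(x,u,\nabla u)-F$ and $h=1+k+|F|+|f_0|$. Then $\|h\|_{L^q}\le C$, and
$$\int_\Omega\sigma:\nabla v+\frac1\lambda\int_\Omega b(u)\cdot v=\int_\Omega f_0\cdot v\qquad(v\in V),\tag{3.4}$$
$$|\sigma|\le C(|\nabla u|+h),\qquad\sigma:\nabla u\ge\alpha|P\nabla u|^2-h|\nabla u|-h^2.$$

**Step 2. The energy does not concentrate.** Let $\eta:\mathbb R^2\to[0,1]$ be Lipschitz, let $c\in\mathbb R^m$, and let $w\in H^1(\Omega;\mathbb R^m)$ be such that $\eta(u-c)$ and $\eta w$ lie in $V$. Suppose that
$$\int_\Omega\eta^2b(u)\cdot w\ge0,\qquad|\nabla w-\nabla u|\le\delta_1|\nabla u|\ \text{ on }\{\eta>0\}.\tag{3.5}$$
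Testing (3.4) with $\eta^2w$ gives
$$\alpha\int\eta^2|P\nabla u|^2\le\int\eta^2h(h+|\nabla u|+|w|)+C\int(|\nabla u|+h)\big(\delta_1\eta^2|\nabla u|+\eta|\nabla\eta||w|\big).$$
Apply $\|v\|\le C\|P\nabla v\|_{L^2}$ to $v=\eta(u-c)$. For a fixed small $\delta_1>0$, Young's inequality then yields
$$\int\eta^2|\nabla u|^2\le C\int(\eta^2+|\nabla\eta|^2)(|u-c|^2+|w|^2)+C\int\eta^2h^2.\tag{3.6}$$

Since $b(y)\cdot y\ge0$, the choice $c=0$, $w=u$ is always allowed. Extend $u$ boundedly to $H^1(\mathbb R^2)$ and fix $x_0\in\mathbb R^2$. Integration along rays and the Cauchy–Schwarz inequality show that the mean of $|u|^2$ over $\partial B_t(x_0)$ is at most $C\log(1/t)$ for $t<1/e$.

Let $r<R<1/e$, and put $D=\log\log(1/r)-\log\log(1/R)$. Take $\eta=1$ on $B_r(x_0)$, $\eta=0$ outside $B_R(x_0)$, and $\eta$ affine in $\log\log(1/|x-x_0|)$ in between. Then
$$\int|\nabla\eta|^2|u|^2\le\frac C{D^2}\int_r^R\frac{dt}{t\log(1/t)}=\frac CD.$$
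By (3.6), the energy of $u$ in $\Omega\cap B_r(x_0)$ is at most $C/D+CR^{2-4/q}$. Letting $r\to0$ and then $R\to0$, we conclude that
$$\omega(r):=\sup_{\lambda>0,\ x_0\in\mathbb R^2}\int_{\Omega\cap B_r(x_0)}|\nabla u_\lambda|^2\longrightarrow0\quad\text{as }r\to0.\tag{3.7}$$

**Step 3. A reverse Hölder inequality.** Let $g=|\nabla u|$, and extend $g$ and $h$ by zero outside $\Omega$. We claim that there are $r_0,\delta_2,C_0>0$, independent of $\lambda$, such that (2.2) holds whenever $r\le r_0$ and $\operatorname{osc}_{\Omega\cap B_{2r}(x)}u\le\delta_2$.

First let $x\in\overline\Omega$, and write $\Omega_r=\Omega\cap B_r(x)$. Take $\eta$ equal to $1$ on $B_r(x)$ and to $0$ outside $B_{2r}(x)$, with $|\nabla\eta|\le1/r$. If $\overline{B_{2r}(x)}$ meets $\Gamma_1$, choose $c=0$ and $w=u$. Otherwise, let $c$ be the mean of $u$ on $\Omega_{2r}$, let $\bar\rho$ be the mean of $\rho(u)$ on $\Omega$ with weight $\eta^2$, and set
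$$w=u-c+\big[\rho(u)-\bar\rho-\nabla\rho(u)\cdot(u-c)\big]n(u).$$
Then $b(u)\cdot w=\rho^+(u)(\rho(u)-\bar\rho)$. By the choice of $\bar\rho$,
$$\int\eta^2b(u)\cdot w=\int\eta^2\big(\rho^+(u)-\bar\rho^{\,+}\big)\big(\rho(u)-\bar\rho\big)\ge0.$$
On $\Omega_{2r}$, the square bracket and its derivative with respect to $u$ are bounded by $C\delta_2$. Thus (3.5) holds if $\delta_2$ is small. Since $|\Omega_r|\ge r^2/C$, we also have $\|w\|_{L^2(\Omega_{2r})}\le C\|u-c\|_{L^2(\Omega_{2r})}$.

In both cases, the Sobolev–Poincaré inequality on a Lipschitz domain gives
$$\|u-c\|_{L^2(\Omega_{2r})}\le C\|\nabla u\|_{L^1(\Omega_{L_0r})}$$
for small $r$, with a fixed $L_0\ge2$. In the first case we use that $u$ vanishes on an arc of length at least $r$ in $B_{3r}(x)$. So (3.6) gives (2.2) with $B_{L_0r}(x)$ in place of $B_{2r}(x)$ on the right.

For an arbitrary disc, cover $\overline\Omega\cap\overline{B_r(x)}$ by a bounded number of discs of radius $r/L_0$ centered in this set. Summing proves the claim.

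**Step 4. A uniform bound in $W^{1,p}$.** For fixed $\lambda$, we may instead include $\lambda^{-1}b(u)\in L^q$ in $f_0$ and use $w=u-c$. This gives (2.2) for all $r\le r_0$ with no restriction on the oscillation, and with $h+\lambda^{-1}|b(u)|$ in place of $h$. The constant is still independent of $\lambda$. Let $p>2$ be the exponent of Lemma 2.3 for the larger of the two constants. Then $M:=\|\nabla u\|_{L^p(\Omega)}$ is finite.

Morrey's inequality gives $|u(x)-u(x')|\le C_1M|x-x'|^{1-2/p}$. If $M>0$, define $R$ by
$$C_1M(4R)^{1-2/p}=\delta_2.$$
Let $r_1\le r_0$ be a small number, fixed below. If $R\ge r_1$, then $M\le C(r_1)$.

If $R<r_1$, Step 3 allows us to apply Lemma 2.3, with the original $h$, on every disc of radius $2R$. Sum over a covering of $\Omega$ with bounded overlap. Since $R^{2-p}$ is a fixed multiple of $M^p$, we get
$$M^p\le CR^{2-p}\omega(2R)^{p/2-1}\|u\|^2+C\le C_2\,\omega(2r_1)^{p/2-1}M^p+C.$$
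By (3.7), we can fix $r_1$ so that $C_2\,\omega(2r_1)^{p/2-1}\le\frac12$. Hence $\|\nabla u_\lambda\|_{L^p}\le C$ in both cases.

**Step 5. Passage to the limit.** Along a sequence $\lambda\to0$, we have $u_\lambda\to u$ uniformly and weakly in $W^{1,p}$, and $\zeta_\lambda\rightharpoonup\zeta\in\mathcal F(iu)$.

Test (3.4) with $n(u_\lambda)$, and with $|z|^2n(u_\lambda)$ for $z\in V\cap L^\infty$. By Step 4 and the embedding of $V$ in every $L^s$ with $s<\infty$,
$$\frac1\lambda\int\rho^+(u_\lambda)\le C,\qquad\frac1\lambda\int\rho^+(u_\lambda)|z|^2\le C\|z\|^2.\tag{3.8}$$
The first bound shows that $u\in\mathcal C$. Together with (3.3) and uniform convergence, it also gives $\langle Au_\lambda,u_\lambda-u\rangle\to0$.

Let $v\in\mathcal C$. Since $\rho(v)\le0$, Taylor's formula gives
$$b(u_\lambda)\cdot(v-u_\lambda)\le C\rho^+(u_\lambda)|v-u_\lambda|^2.$$
By (3.3), and by (3.8) with $z=v-u$,
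$$\langle Au_\lambda+i^*\zeta_\lambda-f,v-u_\lambda\rangle\ge-\kappa\|v-u\|^2-C\|u-u_\lambda\|_{L^\infty}^2.$$
Pseudomonotonicity now yields (3.2).

It follows that $\langle Au+i^*\zeta-f,w\rangle\ge0$ for all $w\in T^B_{\mathcal C}(u)$. Finally,
$$\langle\zeta,iw\rangle_H\le j^0(iu;iw)+\varphi(iu+iw)-\varphi(iu),$$
so $u$ solves (3.1). $\square$

We turn to the converse. The next lemma produces an unforced periodic motion of a dissipative string with both ends fixed at $0$. The term $\ell\,\nabla\rho(U)$ is the reaction of the constraint.

**Lemma 3.1.** *Suppose that $K$ is not star-shaped with respect to $0$. Then there are smooth maps $U,\sigma:\mathbb R\times[0,1]\to\mathbb R^m$ of $(t,\theta)$, periodic in $t$ with a common period, and a smooth function $\ell(\theta)\ge0$, $\ell\not\equiv0$, such that:*

1. *$U\in K$, $U(t,0)=U(t,1)=0$, and $U(t,\theta)\in\partial K$ for $\theta\in\operatorname{supp}\ell$;*
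2. *$U_t-\sigma_\theta+\ell\,\nabla\rho(U)=0$;*
3. *$\sigma\cdot U_\theta>0$ everywhere;*
4. *there is a smooth map $\hat U:\mathbb R\times[0,1]\to K$ that vanishes for $\theta\in\{0,1\}$ and for $t\le0$, and equals $U$ for $t\ge1$.*

*Proof.* **Step 1. A loop in equilibrium.** Necessarily $m\ge2$. By (2.1), there is $y^*\in\partial K$ whose normal $\nu^*$ satisfies $\nu^*\cdot y^*<0$. Fix a unit vector $\tau\perp\nu^*$ and $\kappa>0$ with $\kappa|y^*|<-\nu^*\cdot y^*$.

For small $\varepsilon>0$, choose a regular smooth arc $\gamma:[\frac13,\frac23]\to K$ that stays within $\varepsilon$ of $y^*$ and whose unit tangent stays within $\varepsilon$ of $\tau$. We take it in $\partial K$ on $[\frac49,\frac59]$ and in $\operatorname{int}K$ elsewhere. It is obtained by pushing the ends of a short boundary arc slightly inward.

Let $\ell\ge0$ be smooth and supported in $[\frac49,\frac59]$, with integral $2$. Put
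$$\bar\sigma(\theta)=\kappa\tau-\nu^*+\int_0^\theta\ell\,\nabla\rho(\gamma)\,d\theta'.$$
Then $\bar\sigma$ equals $\sigma_-=\kappa\tau-\nu^*$ on $[0,\frac13]$, and equals a constant $\sigma_+=\kappa\tau+\nu^*+O(\varepsilon)$ on $[\frac23,1]$. On $[\frac13,\frac23]$ we have $\bar\sigma\cdot\gamma'/|\gamma'|=\kappa+O(\varepsilon)$. Fix $\varepsilon$ so small that this is positive and
$$\sigma_-\cdot\gamma(\tfrac13)>0>\sigma_+\cdot\gamma(\tfrac23).\tag{3.9}$$

Extend $\gamma$, through $\operatorname{int}K$, to a regular smooth curve on $[0,1]$ with
$$\gamma(0)=\gamma(1)=0,\qquad\sigma_-\cdot\gamma'(0)>0,\qquad\sigma_+\cdot\gamma'(1)>0.$$
We also require the loop $\gamma$ to be null-homotopic in $K$. This is possible because, in a connected open subset of $\mathbb R^m$ with $m\ge2$, every homotopy class of paths contains a regular curve with prescribed regular germs at its ends.

The function $e=\bar\sigma\cdot\gamma'$ is positive on $\{0,1\}\cup[\frac13,\frac23]$. By (3.9), it has a positive integral over each component of $I=(0,\frac13)\cup(\frac23,1)$. Hence there is $J\in C_c^\infty(I)$ such that
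$$e+J'>0\quad\text{on }[0,1].$$

**Step 2. Corrugation.** Choose a smooth unit field $n_0(\theta)\perp\gamma'(\theta)$, a function $\chi\in C_c^\infty(I)$ equal to $1$ on $\operatorname{supp}J$, and $\phi$ with $\phi'=2J$. Set
$$W(s,\theta)=\chi(\theta)\cos(s+\phi(\theta))\,n_0(\theta).$$
The mean in $s$ of $W_s\cdot W_\theta$ is $\frac12\chi^2\phi'=J$. The mean of $W_{s\theta}\cdot W_\theta$ is zero, so the mean of $W_s\cdot W_{\theta\theta}$ is $J'$. Therefore
$$Z(s,\theta)=\frac{\gamma'}{|\gamma'|^2}\int_0^s\big(J'-W_s\cdot W_{\theta\theta}\big)\,ds'$$
is $2\pi$-periodic in $s$. Both $W$ and $Z$ vanish for $\theta\notin\operatorname{supp}\chi$.

For small $\delta>0$, evaluate at $s=t/\delta^2$ and define
$$U=\gamma+\delta W_\theta+\delta^2Z_\theta,\qquad\sigma=\bar\sigma+\delta^{-1}W_s+Z_s.$$
Property 1 holds because $\gamma(\operatorname{supp}\chi)$ is a compact subset of $\operatorname{int}K$. Property 2 follows by differentiation, since $U=\gamma$ on $\operatorname{supp}\ell$. As $W_s\perp\gamma'$,
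$$\sigma\cdot U_\theta=e+Z_s\cdot\gamma'+W_s\cdot W_{\theta\theta}+O(\delta)=e+J'+O(\delta),$$
which gives property 3.

Each loop $U(t,\cdot)$ is null-homotopic in $K$. It is smoothly so with fixed ends, since $\partial K$ has a collar and $0\in\operatorname{int}K$. Preceding the motion by such a homotopy, and reparametrizing time near the junction, gives property 4. $\square$

**Theorem 3.2.** *Let $\Omega$ be bounded and simply connected with $C^\infty$ boundary, and let $\Gamma_1=\Gamma$. Assume* [H$_K$], *and suppose that $K$ is not star-shaped with respect to $0$. Then there are $f\in C^\infty(\overline\Omega;\mathbb R^m)$, $\alpha>0$, and a bounded field $\mathbb A(x)$ of linear maps of $\mathbb R^{m\times2}$, smooth in $\Omega$ and satisfying $\mathbb A(x)\xi:\xi\ge\alpha|\xi|^2$, such that no $u\in\mathcal C$ satisfies*
$$\int_\Omega\mathbb A\nabla u:\nabla w\,dx\ge\int_\Omega f\cdot w\,dx\quad\text{for all }w\in T_{\mathcal C}(u).\tag{3.10}$$

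*Proof.* We first construct the example on the strip $\Sigma=\mathbb R\times(0,1)$, and transfer it to $\Omega$ in Step 7. Let $\beta$ be a large parameter. The functions of Lemma 3.1 are evaluated at $(t,\theta)=(x_1/\beta,x_2)$. The constants $C,c>0$, and all lower bounds imposed on $\beta$, depend only on $K$ and on these functions.

**Step 1. The operator and the load.** Put
$$Q=U_\theta+\frac{U_t\cdot U_\theta}{\beta^2|U_\theta|^2}\,U_t,\qquad G=\frac{\sigma\otimes\sigma}{\sigma\cdot Q}+\mathrm{Id}-\frac{Q\otimes Q}{|Q|^2},\qquad E=-\frac{(GU_t)\otimes U_\theta}{\beta|U_\theta|^2}.$$
For large $\beta$ we have $\sigma\cdot Q\ge c$, by Lemma 3.1 and periodicity. Thus $G$ is symmetric, $G\ge c\,\mathrm{Id}$, and $GQ=\sigma$. The matrices $G$ and $\beta E$ are bounded uniformly in $\beta$, and so are their derivatives in $(t,\theta)$. Define
$$\mathbb A_0\xi=(G\xi_1+E\xi_2,\ G\xi_2-E\xi_1),\qquad\mathbb A\xi=\mathbb A_0\xi+\beta x_2(\xi_2,-\xi_1).$$
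For large $\beta$, there is $\alpha>0$ independent of $\beta$ with $\mathbb A\xi:\xi=\mathbb A_0\xi:\xi\ge\alpha|\xi|^2$. The operator $Lu=-\operatorname{div}(\mathbb A\nabla u)$ can be written as
$$Lu=-\operatorname{div}(\mathbb A_0\nabla u)+\beta\partial_1u=-\operatorname{div}(G\nabla u)+\mathcal Bu,$$
where $\mathcal Bu=(\beta\,\mathrm{Id}+\partial_2E)\partial_1u-(\partial_1E)\partial_2u$. Note that
$$|\partial_1G|+|\nabla E|\le C/\beta.\tag{3.11}$$

The definitions of $Q$ and $E$ give $\mathbb A_0\nabla U=(0,GQ)=(0,\sigma)$. Hence
$$LU=U_t-\sigma_\theta=-\ell\,\nabla\rho(U).$$
Let $\psi(t)\in[0,1]$ be smooth, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Set $\hat\ell=\psi\ell$ and
$$f=L\hat U+\hat\ell\,\nabla\rho(\hat U).\tag{3.12}$$
Then $f$ is smooth on $\overline\Sigma$, vanishes unless $0\le x_1\le2\beta$, and satisfies $|f|\le C$.

Suppose that $u\in H^1_0(\Sigma;\mathbb R^m)$ takes values in $K$ and solves (3.10) on $\Sigma$. We shall reach a contradiction for large $\beta$.

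**Step 2. The reaction of the constraint.** We follow the method of [12]. Put $\mu=f-Lu$, so that $\langle\mu,w\rangle\le0$ for $w\in T_{\mathcal C}(u)$. Let $\mathcal Z=\{\rho(u)=0\}$ be the contact set. Define
$$N=G^{-1/2}\nabla\rho(u),\qquad n=|N|^{-2}G^{-1/2}N,$$
the second where $u$ is close to $\partial K$. There, $\nabla\rho(u)\cdot n=1$ and $Gn=|N|^{-2}\nabla\rho(u)$.

Take a smooth nondecreasing $\vartheta$ with $\vartheta=0$ on $(-\infty,-1]$ and $\vartheta(0)=1$. Put $\vartheta_\varepsilon=\vartheta(\rho(u)/\varepsilon)$. By Lemma 2.2, the distribution
$$\Lambda(\eta)=\langle\mu,\eta\vartheta_\varepsilon n\rangle,\qquad\eta\in C_c^\infty(\Sigma),$$
is nonnegative and does not depend on small $\varepsilon$. Expanding it gives
$$\Lambda(\eta)=\int\eta\vartheta_\varepsilon g-\int\vartheta_\varepsilon\frac{\nabla\eta\cdot\nabla(\rho(u))}{|N|^2}-\int\eta\,\frac{\vartheta'(\rho(u)/\varepsilon)}{\varepsilon}\frac{|\nabla(\rho(u))|^2}{|N|^2},$$
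where $g=(f-\mathcal Bu)\cdot n-G\nabla u:\nabla n$.

Let $\eta\ge0$ and $\varepsilon\to0$. The second integral tends to zero, because $\nabla(\rho(u))=0$ a.e. on $\mathcal Z$. The third is nonnegative. Hence $\Lambda$ is a function $\ell_u$ with
$$0\le\ell_u\le g\,1_{\mathcal Z}\le C(1+\beta|\partial_1u|+|\nabla u|^2).\tag{3.13}$$
By mollification, the identity $\langle\mu,\eta\vartheta_\varepsilon n\rangle=\int\ell_u\eta$ extends to compactly supported $\eta\in H^1\cap L^\infty$.

For $\phi\in C_c^\infty(\Sigma;\mathbb R^m)$, Lemma 2.2 applies to both signs of the field $\phi-\vartheta_\varepsilon(\nabla\rho(u)\cdot\phi)n$. So $\mu$ annihilates this field, and we obtain
$$Lu+\ell_u\nabla\rho(u)=f\quad\text{in }\mathcal D'(\Sigma).\tag{3.14}$$

**Step 3. Regularity.** In this step, $\equiv$ means equality up to a function in $L^2_{\rm loc}(\Sigma)$. By (3.13), $\ell_u=\varsigma g$, where $0\le\varsigma\le1$ and $\varsigma=0$ off $\mathcal Z$. Almost everywhere on $\mathcal Z$ we have $N\cdot G^{1/2}\partial_lu=\partial_l(\rho(u))=0$ for $l=1,2$. Consequently,
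$$\ell_u\equiv-\varsigma|N|^{-2}\sum_l\partial_lN\cdot G^{1/2}\partial_lu,\qquad \ell_uN\equiv-\sum_l\Theta_lG^{1/2}\partial_lu,$$
where
$$\Theta_l=\varsigma|N|^{-2}(N\otimes\partial_lN-\partial_lN\otimes N)$$
is antisymmetric and lies in $L^2_{\rm loc}$. Multiplying (3.14) by $G^{-1/2}$, we find that $v=G^{1/2}u$ satisfies $-\Delta v\equiv\sum_l\Theta_l\partial_lv$.

Lemma 2.4 gives $\nabla u\in L^4_{\rm loc}$. By (3.13) and (3.14), $u\in H^2_{\rm loc}(\Sigma)$ and
$$|\Delta u|\le C(1+\beta|\nabla u|+|\nabla u|^2).\tag{3.15}$$

Let $x\in\Sigma$ lie at a small distance $d$ from $\partial\Sigma$. Lemma 2.5 with $r=d/4$, and Poincaré's inequality for functions with zero trace, give
$$|u(x)|\le C\big(d^2+\|\nabla u\|_{L^2(\Sigma\cap B_{2d}(x))}\big).$$
This tends to $0$ uniformly as $d\to0$. Thus $\ell_u=0$ near $\partial\Sigma$, and $\Delta u$ is square integrable on bounded parts of $\Sigma$.

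The odd extension of $u$ across $\partial\Sigma$ is therefore locally $H^2$ and satisfies (3.15). Applying Lemma 2.5 to it, we obtain, for all $x\in\overline\Sigma$ and $r\le1/\beta$,
$$\operatorname{osc}_{\Sigma\cap B_r(x)}u\le C\big(r^2+\|\nabla u\|_{L^2(\Sigma\cap B_{2r}(x))}\big),\tag{3.16}$$
provided the last norm is below a fixed constant. Since $u\in H^1(\Sigma)$ and $r$ is arbitrary, it follows that $u\to0$ uniformly as $|x_1|\to\infty$.

**Step 4. The solution follows $\hat U$ almost up to its first deviation.** Let $w=u-\hat U$, and let $0<\delta<\min\{1,\operatorname{dist}(0,\partial K)\}$. As $x_1\to-\infty$, we have $w\to0$. For $t\ge1$, the loop $\hat U(t,\cdot)$ touches $\partial K$, while $u\to0$ as $x_1\to+\infty$. So there is a least $T\in\mathbb R$ with
$$\max_{x_2}|w(T,x_2)|=\delta.$$

Taylor's formula gives $\nabla\rho(y)\cdot(y'-y)\le C|y'-y|^2$ for $y\in\partial K$ and $y'\in K$. Hence (3.12) and (3.14) imply $Lw\cdot w\le C(\ell_u+\hat\ell)|w|^2$. Now use (3.13) and the bound $\beta|\partial_1\hat U|+|\partial_2\hat U|\le C$. On $\{x_1\le T\}$, where $|w|\le\delta$, we get
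$$Lw\cdot w\le C(1+\delta\beta^2)|w|^2+C\delta|\nabla w|^2.\tag{3.17}$$
Put $S=\min\{0,T-2\}$. On $\{x_1\le S\}$ we have $\hat U=0$ and $|u|\le\delta$, so there is no contact and $Lw=0$.

For $0<\varepsilon<1$, consider the bounded nonincreasing weight
$$\zeta(x_1)=e^{\varepsilon\beta(T-\max\{x_1,S\})}\min\{1,\beta(T-x_1)^+\}.$$
Integration by parts and Young's inequality give
$$\int\zeta^2Lw\cdot w\ge\frac\alpha2\int\zeta^2|\nabla w|^2+\int\big(\beta\zeta|\zeta'|-C\zeta'^2\big)|w|^2.\tag{3.18}$$
For $S<x_1<T-1/\beta$, the last bracket equals $(\varepsilon-C\varepsilon^2)\beta^2\zeta^2$. Fix $\varepsilon$ so that it is at least $\frac\varepsilon2\beta^2\zeta^2$.

Next fix $\delta$ so that the constant in (3.17) satisfies $C\delta\le\frac18\min\{\alpha,\varepsilon\}$, and take $\beta$ large. The gradient term of (3.17) is then absorbed by (3.18), and so is its other term on $S<x_1<T-1/\beta$. On $T-1/\beta<x_1<T$, we have $\zeta\le 3$ and $|\zeta'|\le C\beta$, so the terms containing $|w|^2$ contribute at most $C\beta$. We conclude that
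$$\int_{T-2}^{T-1/\beta}\int_0^1e^{2\varepsilon\beta(T-x_1)}\big(\beta^2|w|^2+|\nabla w|^2\big)\,dx_2\,dx_1\le C\beta.\tag{3.19}$$

**Step 5. An energy bound across $x_1=T$.** Set
$$e_l(x_1)=\int_0^1G\partial_lu\cdot\partial_lu\,dx_2,\qquad Y=e_2-e_1.$$
These functions are integrable on $\mathbb R$ and locally absolutely continuous.

Multiply (3.14) by $\partial_1u$ and integrate in $x_2$. The reaction drops out, because $\partial_1(\rho(u))=0$ a.e. on $\mathcal Z$. There is no boundary term, because $\partial_1u=0$ on $\partial\Sigma$. Since $G$ is symmetric, we obtain
$$\frac12Y'+\int_0^1(\mathcal Bu-f)\cdot\partial_1u\,dx_2=\frac12\int_0^1(\partial_1G)\nabla u:\nabla u\,dx_2.$$
Use (3.11), $|f|\le C$ and $e_1+e_2=Y+2e_1$. For large $\beta$, this gives
$$Y'+c\beta e_1\le\frac{C_3}\beta(Y+1).\tag{3.20}$$
In particular, $e^{-C_3x_1/\beta}(Y+1)$ is nonincreasing. If $Y+1$ were negative somewhere, then $Y<-1$ on a half-line, contrary to integrability. Thus $Y\ge-1$.

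By (3.19), $Y\le e_2\le C$ at some point of $[T-2,T-1]$. Integrating (3.20) from that point, we get
$$Y\le C\ \text{ on }[T-1,T+1],\qquad\int_{T-1}^{T+1}e_1\,dx_1\le\frac C\beta.$$
Hence the integral of $e_1+e_2=Y+2e_1$ over any subinterval of $[T-1,T+1]$ of length $4/\beta$ is at most $C/\beta$. For large $\beta$, estimate (3.16) applies with $r=1/\beta$. As $|\nabla\hat U|\le C$, it yields
$$\operatorname{osc}_{\Sigma\cap B_{1/\beta}(x)}w\le C\beta^{-1/2}\quad\text{for all }x\in[T-\tfrac12,T]\times[0,1].\tag{3.21}$$

**Step 6. The contradiction.** Choose $x_2$ with $|w(T,x_2)|=\delta$, and put $\bar x=(T-\beta^{-3/4},x_2)$. Join $(T,x_2)$ to $\bar x$ by a chain of $O(\beta^{1/4})$ discs of radius $1/\beta$. By (3.21), for large $\beta$,
$$|w|\ge\delta-C\beta^{-1/4}\ge\delta/2\quad\text{on }\Sigma\cap B_{1/\beta}(\bar x).$$
This set has area at least $\beta^{-2}$ and lies in the region of integration in (3.19). Therefore
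$$\frac{\delta^2}{4}\,e^{2\varepsilon(\beta^{1/4}-1)}\le C\beta,$$
which is false for large $\beta$. We fix such a $\beta$. Then (3.10) has no solution on $\Sigma$.

**Step 7. Transfer to $\Omega$.** Let $\Phi:\Omega\to\Sigma$ be conformal, and write $D\Phi=|\Phi'|O$ with $O(x)$ a rotation. Composition with $\Phi$ is an isometry from $H^1_0(\Sigma)$ onto $H^1_0(\Omega)$ for the Dirichlet norms. It preserves the constraint, and hence the Clarke cones.

It carries (3.10) on $\Sigma$ to the same problem on $\Omega$, with coefficients $\xi\mapsto(\mathbb A(\Phi(x))(\xi O^T))O$ and load $|\Phi'|^2f\circ\Phi$. These coefficients are smooth in $\Omega$ and have the same bounds as $\mathbb A$. By the Kellogg–Warschawski theorem, $\Phi$ is smooth up to $\Gamma$, except at the two points corresponding to the ends of $\Sigma$. The load vanishes near these points, so it is smooth on $\overline\Omega$. $\square$

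The two theorems combine into an exact criterion.

**Theorem 3.3.** *Let $\Omega\subset\mathbb R^2$ be bounded and simply connected with $C^\infty$ boundary, let $\Gamma_1=\Gamma$, and assume* [H$_K$]. *The following statements are equivalent.*

(a) *$K$ is star-shaped with respect to $0$.*

(b) *$\mathcal C$ is star-shaped with respect to one of its elements.*

(c) *Problem (3.1) has a solution for all data satisfying* [H$_a$], [H$_j$], [H$_\varphi$] *and* [H$_f$].

(d) *Problem (3.10) has a solution for every $f\in C^\infty(\overline\Omega;\mathbb R^m)$ and every bounded, uniformly positive definite $\mathbb A$ that is smooth in $\Omega$.*

*Proof.* Theorem 3.1 gives (a)⇒(c), and (d) is a special case of (c). Theorem 3.2 gives (d)⇒(a). Clearly (a) implies (b).

Suppose that $\mathcal C$ is star-shaped with respect to $u_0$. Let $K_0$ be the closed set of points with respect to which $K$ is star-shaped. For every $y\in\operatorname{int}K$ and every compact subset of $\Omega$, some $v\in\mathcal C$ equals $y$ on that subset. Using countably many such $v$, we find that $u_0(x)\in K_0$ a.e. If $0\notin K_0$, then $|u_0|$ has a positive lower bound, which is impossible in $H_0^1$. Thus (b) implies (a). $\square$

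**Example 3.1.** For $h\ge0$, consider the bent disc
$$K_h=\{y\in\mathbb R^2:y_1^2+(y_2-hy_1^2)^2\le1\}.$$
It is diffeomorphic to a disc for every $h$, and convex exactly when $h\le\frac12$. At the boundary point $(\cos s,\ \sin s+h\cos^2s)$, the quantity $y\cdot\nu$ has the sign of $1-h\sin s\cos^2s$. Hence (c) and (d) hold exactly when $h\le\frac{3\sqrt3}2$.

**Remark 3.1.** The set $\mathcal C$ has empty interior in $V$, and its closure has empty interior in $L^2$. So Theorem 3.1 lies outside the scope of [5, 8, 9]. Theorem 3.2 needs nonsymmetric coefficients, since for symmetric $\mathbb A$ an energy minimizer solves (3.10). Its coefficients are bounded, but we do not claim continuity at two boundary points. We make no claim for domains of dimension three or more, for nonsmooth $K$, or for arbitrary loads in $V^*$.

## 4. NONCONVEX SEMIPERMEABILITY PROBLEM

We apply Theorem 3.1 to a planar multicomponent version of the semipermeability model in [8, 9]. Let $\Omega$ and $\Gamma_1$ be as at the beginning of Section 3, and split $\Gamma\setminus\Gamma_1$ into measurable parts $\Gamma_2$ and $\Gamma_3$.

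The vector $u$ collects the deviations of the temperature and of several concentrations from their ambient values. The flux $a(x,u,\nabla u)$ may couple all components nonsymmetrically, and the state must remain in $K$. The functions $j_1,g_1$ describe interior semipermeability, while $j_2,g_2$ describe semipermeability of $\Gamma_2,\Gamma_3$. We assume the following.

**[H$_s$]** $j_1,j_2:\mathbb R^m\to\mathbb R$ are locally Lipschitz, and $g_1,g_2:\mathbb R^m\to\mathbb R$ are convex. The sources $f_1,f_2,f_3$ are square integrable on $\Omega,\Gamma_2,\Gamma_3$, respectively.

**Problem $(\mathscr P)$.** Find $u\in\mathcal C$ such that, for all $w\in T_{\mathcal C}(u)$,
$$\begin{aligned}\langle Au,w\rangle&+\int_\Omega\big[j_1^0(u;w)+g_1(u+w)-g_1(u)\big]dx+\int_{\Gamma_2}j_2^0(u;w)\,d\Gamma\\&+\int_{\Gamma_3}\big[g_2(u+w)-g_2(u)\big]d\Gamma\ \ge\ \int_\Omega f_1\cdot w\,dx+\int_{\Gamma_2}f_2\cdot w\,d\Gamma+\int_{\Gamma_3}f_3\cdot w\,d\Gamma.\end{aligned}$$
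The integrals containing $g_1$ and $g_2$ may equal $+\infty$.

**Theorem 4.1.** *If* [H$_K$], [H$_a$] *and* [H$_s$] *hold and $K$ is star-shaped with respect to $0$, then Problem $(\mathscr P)$ has a Hölder continuous solution.*

*Proof.* For $l=1,2$, choose a globally Lipschitz function $\tilde j_l$ equal to $j_l$ near $K$. Put
$$\tilde g_l(y)=\inf_z\{g_l(z)+L_1|y-z|\}.$$
For large $L_1$, this function is convex and Lipschitz, does not exceed $g_l$, and equals $g_l$ on $K$. The functionals
$$j(h,h')=\int_\Omega\tilde j_1(h)+\int_{\Gamma_2}\tilde j_2(h'),\qquad\varphi(h,h')=\int_\Omega\tilde g_1(h)+\int_{\Gamma_3}\tilde g_2(h')$$
satisfy [H$_j$] and [H$_\varphi$]. Let $u$ be the solution given by Theorem 3.1. By Fatou's lemma,
$$j^0(iu;iw)\le\int_\Omega j_1^0(u;w)\,dx+\int_{\Gamma_2}j_2^0(u;w)\,d\Gamma.$$
Also $\tilde g_l(u+w)-\tilde g_l(u)\le g_l(u+w)-g_l(u)$. Hence $u$ solves $(\mathscr P)$. $\square$

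**Remark 4.1.** The model in [9, Section 4] is scalar and posed in any dimension, and its constraint set must contain a ball. Theorem 4.1 treats pointwise constraints for systems in the plane. Because $K$ is bounded, it needs no growth or smallness condition on the semipermeability laws. By Theorem 3.2, its geometric hypothesis cannot be weakened within [H$_K$], even when all these laws vanish.
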